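# Pareto Z-eigenvalue inclusion intervals of prescribed accuracy for symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be a real tensor of order $m\ge3$ and dimension $n$, and put $q=2(m-1)/m$. Let $\kappa(\mathcal A)$ be the $q$th root of the H-spectral radius of the entrywise $q$th power of $|\mathcal A|$. This number is at most the Frobenius norm and at most the largest absolute row sum. Using $\kappa$ and a two-row bound, we obtain for every tensor a Pareto Z-eigenvalue inclusion interval contained in all four sets of Yang, Wang, Wang and Hou. Our main result concerns symmetric tensors of fixed order. With $\exp(\mathrm{poly}(1/\varepsilon))\,\mathrm{poly}(n)$ real operations, we compute an inclusion interval whose endpoints are within $\varepsilon\kappa(\mathcal A)$ of the extreme values of $\mathcal Ax^m$ on the nonnegative unit sphere. In particular, the largest Pareto Z-eigenvalue is found to this accuracy. Unless P = NP, the exponent $q$ cannot be increased and the running time cannot be made polynomial in $1/\varepsilon$. A test for strict copositivity follows.

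**MSC:** 15A18; 15A69; 90C33

**Keywords:** Pareto Z-eigenvalues; Inclusion intervals; Approximation schemes; Copositive tensors

## 1 Introduction

Throughout, $m\ge3$, $n\ge2$, $N=\{1,\dots,n\}$ and $S=\{x\in\mathbb R^n_+:x^\top x=1\}$. For $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb R^{[m,n]}$, write
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.$$

**Definition 1.** A real number $\lambda$ is a *Pareto Z-eigenvalue* of $\mathcal A$ if some $x\in S$ satisfies
$$0\le x\perp(\lambda x-\mathcal Ax^{m-1})\ge0. \tag{1}$$

The notion goes back to Song and Qi [1]. We use the sign convention of [2] and denote the set of these eigenvalues by $\sigma(\mathcal A)$. Condition (1) implies
$$\lambda x_i=(\mathcal Ax^{m-1})_i\quad\text{whenever }x_i>0. \tag{2}$$
Let $\sigma_0(\mathcal A)\supseteq\sigma(\mathcal A)$ be the set of $\lambda$ for which (2) holds with some $x\in S$, and put
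$$\lambda_{\min}(\mathcal A)=\min_{x\in S}\mathcal Ax^m,\qquad\lambda_{\max}(\mathcal A)=\max_{x\in S}\mathcal Ax^m .$$
Clearly $\sigma_0(\mathcal A)\subseteq[\lambda_{\min},\lambda_{\max}]$. If $\mathcal A$ is symmetric, the first-order optimality conditions show that $\lambda_{\max}$ is the largest element of $\sigma(\mathcal A)$. They also show that $\lambda_{\min}\in\sigma_0(\mathcal A)$; it is the least Pareto Z-eigenvalue under the opposite sign convention in (1). Thus, for symmetric tensors, $[\lambda_{\min},\lambda_{\max}]$ is the smallest interval that any argument based on (2) can produce.

Yang, Wang, Wang and Hou [2] derived four inclusion sets from (2). One uses the Frobenius norm, one uses single row sums, and two use pairs of rows. Further sets were given in [3] and, most recently, by Shao, Zhang and Song [4]. The sets of [2, 4] are cheap to evaluate, but they can miss $\lambda_{\max}$ by almost their whole radius (Example 2).

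Arbitrarily small additive errors are known for related problems on the whole sphere. The tensor decomposition of [5] gives error $\varepsilon\|\mathcal A\|_F$ in polynomial time for fixed $\varepsilon$. For forms with nonnegative coefficients, [6] gives error $\varepsilon$ times a matrix norm in quasi-polynomial time. The multiplicative guarantees of [7] grow with $n$ when the time is polynomial.

We first introduce a quantity $\kappa(\mathcal A)$ satisfying
$$\kappa(\mathcal A)\le\min\Big\{\|\mathcal A\|_F,\ \max_{i\in N}\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|\Big\},$$
and use it to improve all four sets of [2] for arbitrary tensors (Theorems 1 and 2, Corollary 1). Our main result, Theorem 3, is that for symmetric tensors of fixed order both endpoints of $[\lambda_{\min},\lambda_{\max}]$ can be computed to within $\varepsilon\kappa(\mathcal A)$. The number of operations is a polynomial in $n$ whose degree does not depend on $\varepsilon$. To our knowledge, such a guarantee is new even with the largest row sum in place of $\kappa$. Theorem 4 gives two limits on further improvement.

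Several ingredients have precedents. The exponent $q$ appears in degree bounds for the $p$-spectral radius of hypergraphs [8], and entrywise powers of nonnegative tensors are studied in [9]. The weights in (5) are a form of the labelings of Lu and Man [10]. Searching a grid in a space of small dimension follows [5, 11], and discarding entries above a threshold is familiar from [12]. The new step is to grow the threshold adaptively, starting from one row, until it captures a maximizer.

Section 2 contains the inclusion theorems, comparisons and examples. Section 3 treats strict copositivity.

We close this section with notation. For $I=(i_1,\dots,i_m)$ put $x_I=x_{i_1}\cdots x_{i_m}$, and define $x_J$ likewise for $J\in N^{m-1}$. The multilinear form of $\mathcal A$ is $\mathcal A(y^1,\dots,y^m)$, and $\|\cdot\|$ is the Euclidean norm. The operations $|\cdot|$, $[\cdot]_\pm=\max\{0,\pm\,\cdot\}$ and the power $(\cdot)^{[r]}$ act entrywise. For $T\subseteq N$, the vector $x_T$ equals $x$ on $T$ and $0$ elsewhere. For a nonnegative tensor $\mathcal D$, let $\rho(\mathcal D)$ be the largest modulus of a complex $\mu$ such that $\mathcal Dz^{m-1}=\mu z^{[m-1]}$ for some complex $z\ne0$. Finally, set
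$$q=\frac{2(m-1)}m,\qquad \kappa(\mathcal A)=\rho\big(|\mathcal A|^{[q]}\big)^{1/q},\qquad r_i(\mathcal A)=\Big(\sum_J|a_{iJ}|^q\Big)^{1/q}.$$

## 2 Inclusion intervals for Pareto Z-eigenvalues

We begin with standard facts. Parts (a)–(c) are in [13], and (d) is in [14, Theorem 2 and Sect. 2.3].

**Lemma 1.** *Let $\mathcal D\in\mathbb R^{[m,n]}$ be nonnegative.*

(a) *There is a nonzero $z\ge0$ with $\mathcal Dz^{m-1}=\rho(\mathcal D)z^{[m-1]}$.*

(b) *If $z\ge0$ is nonzero and $\mathcal Dz^{m-1}\ge\mu z^{[m-1]}$, then $\mu\le\rho(\mathcal D)$.*

(c) *If $z>0$ and $\mathcal Dz^{m-1}\le\mu z^{[m-1]}$, then $\rho(\mathcal D)\le\mu$.*

(d) *If $\mathcal D$ is symmetric, then $|\mathcal D(y^1,\dots,y^m)|\le\rho(\mathcal D)\prod_k\|y^k\|_m$.*

**Theorem 1.** *For every $\mathcal A\in\mathbb R^{[m,n]}$,*
$$\sigma_0(\mathcal A)\subseteq\big[-\kappa([\mathcal A]_-),\ \kappa([\mathcal A]_+)\big].$$

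*Proof.* Let $x\in S$. Since $x_J=(x_J^{2/m})^{1/q}(x_J^2)^{1-1/q}$ and $\sum_Jx_J^2=1$, Hölder's inequality gives
$$\sum_Jb_Jx_J\le\Big(\sum_Jb_J^q\,x_J^{2/m}\Big)^{1/q}\qquad\text{for all }b_J\ge0. \tag{3}$$
Suppose that $(\lambda,x)$ satisfies (2) and $\lambda>0$. Put $\mathcal B=[\mathcal A]_+$ and $z=x^{[2/m]}$, so that $z_i^{m-1}=x_i^q$. For every $i$ we have $\lambda x_i\le\sum_Jb_{iJ}x_J$. By (3), $\lambda^qz^{[m-1]}\le\mathcal B^{[q]}z^{m-1}$, and Lemma 1(b) yields $\lambda\le\kappa(\mathcal B)$. For $\lambda<0$, apply this to $-\mathcal A$. □

The same inequality sharpens the two-row arguments of [2]. Let $E_j^1=\{(j,\dots,j)\}$, and let $E_j^2$ consist of all $J\in N^{m-1}$ containing $j$. For a nonnegative tensor $\mathcal B$, indices $i\ne j$ and $k\in\{1,2\}$, let $\beta_{ij}^k$ be the largest root $t$ of
$$t(t-P)=Q\,r_j(\mathcal B),\qquad\text{where}\quad P=\Big(\sum_{J\notin E_j^k}b_{iJ}^q\Big)^{1/q},\quad Q=\sum_{J\in E_j^k}b_{iJ}.$$
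Put $\beta(\mathcal B)=\max_i\min_{j\ne i}\min_k\beta^k_{ij}$ and $\gamma(\mathcal B)=\min\{\kappa(\mathcal B),\beta(\mathcal B)\}$.

**Theorem 2.** *For every $\mathcal A\in\mathbb R^{[m,n]}$,*
$$\sigma_0(\mathcal A)\subseteq\Gamma(\mathcal A):=\big[-\gamma([\mathcal A]_-),\ \gamma([\mathcal A]_+)\big].$$

*Proof.* Take $\lambda>0$, $x$ and $\mathcal B$ as in the preceding proof, and let $x_i$ be a largest coordinate. Then $x_J^{2/m}\le x_i^q$ for all $J$, and $x_J\le x_j$ for $J\in E_j^k$. Hence (3) gives
$$\lambda x_i\le Px_i+Qx_j,\qquad\lambda x_j\le r_j(\mathcal B)x_i .$$
Multiply the first inequality by $\lambda$ and substitute the second. This gives $\lambda(\lambda-P)\le Qr_j(\mathcal B)$ for all $j\ne i$ and both $k$, so $\lambda\le\beta(\mathcal B)$. Theorem 1 and the same argument for $-\mathcal A$ finish the proof. □

For the comparison we recall the earlier sets. Put
$$R_i^\pm=\sum_J[a_{iJ}]_\pm,\quad R_i=\max_\pm R_i^\pm,\quad P_{ij}^\pm=\sum_{J\notin E_j^2}[a_{iJ}]_\pm,\quad\bar a=\max_I|a_I|.$$
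The four sets of [2] are the following.

- $\Psi(\mathcal A)$ is the interval with endpoints $\pm\min\{\bar an^{m/2},\|[\mathcal A]_\pm\|_F\}$.
- $\Omega(\mathcal A)$ is given by $|\lambda|\le\max_iR_i$.
- $\Phi(\mathcal A)=\bigcup_i\bigcap_{j\ne i}\Phi_{ij}$, where $\lambda\in\Phi_{ij}$ if $(|\lambda|-R_i^\pm+[a_{ij\cdots j}]_\pm)|\lambda|\le[a_{ij\cdots j}]_\pm R_j$ for at least one sign. This is the form established in the proof of [2, Theorem 3].
- $\mathcal N(\mathcal A)=\bigcup_i\bigcap_{j\ne i}\mathcal N_{ij}$, where $\lambda\in\mathcal N_{ij}$ if $(|\lambda|-\max_\pm P_{ij}^\pm)|\lambda|\le\max_\pm(R_i^\pm-P_{ij}^\pm)R_j$.

The set $\mathcal F(\mathcal A)$ of [4, Theorem 2.3] is given by $|\lambda|\le\max_{a_I\ne0}\prod_kR_{i_k}^{1/m}$. An empty maximum is read as $0$.

**Corollary 1.** *For every $\mathcal B\in\mathbb R^{[m,n]}$,*
$$\kappa(\mathcal B)\le\|\mathcal B\|_F,\qquad\kappa(\mathcal B)\le\max_{b_I\ne0}\prod_{k=1}^mr_{i_k}(\mathcal B)^{1/m}\le\max_i\sum_J|b_{iJ}|. \tag{4}$$
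*Consequently, for every $\mathcal A$,*
$$\Gamma(\mathcal A)\subseteq\Psi(\mathcal A)\cap\Omega(\mathcal A)\cap\Phi(\mathcal A)\cap\mathcal N(\mathcal A)\cap\mathcal F(\mathcal A).$$

*Proof.* We may assume $\rho=\kappa(\mathcal B)^q>0$. Take $z$ from Lemma 1(a) for $|\mathcal B|^{[q]}$, with $\|z\|_m=1$. Since $q/2+1/m=1$, Hölder's inequality gives $\rho=\sum_I|b_I|^qz_I\le\|\mathcal B\|_F^q$.

Next let $\zeta=\max_{b_I\ne0}z_I>0$. Then $\rho z_i^m\le r_i(\mathcal B)^q\zeta$ for each $i$. Multiplying these inequalities over the indices of an $I$ that attains $\zeta$ gives $\rho^m\le\prod_kr_{i_k}(\mathcal B)^q$. As the $\ell_q$ norm is at most the $\ell_1$ norm, (4) follows. Applied to $[\mathcal A]_\pm$, it gives the inclusions in $\Psi$, $\Omega$ and $\mathcal F$; note that $\|[\mathcal A]_\pm\|_F\le\bar an^{m/2}$.

If $0\le\lambda\le\beta([\mathcal A]_+)$, then some $i$ satisfies $\lambda(\lambda-P)\le Qr_j([\mathcal A]_+)$ for all $j\ne i$ and both $k$. Replacing the $\ell_q$ norms by $\ell_1$ norms gives $\lambda\in\Phi_{ij}$ for $k=1$ and $\lambda\in\mathcal N_{ij}$ for $k=2$. Negative $\lambda$ are treated with $[\mathcal A]_-$. □

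We now prepare the main theorem. We count arithmetic operations, comparisons, integer parts and real powers at unit cost, and a singular value decomposition at polynomial cost.

**Definition 2.** A symmetric tensor $\mathcal A$ is *balanced* by a vector $z>0$ if $|\mathcal A|^{[q]}z^{m-1}\le z^{[m-1]}$.

**Lemma 2.** *For symmetric $\mathcal A\ne0$, one can compute in $n^{O(m)}$ operations a number $0<K\le2\kappa(\mathcal A)$ and a vector $z$ that balances $\mathcal A/K$.*

*Proof.* Put $\mathcal D=|\mathcal A|^{[q]}$ and $\rho=\rho(\mathcal D)$. By symmetry, the index of a zero row occurs in no nonzero entry. Set $z_i=1$ for such indices and work on the remaining ones.

The map $F(y)=(\mathcal Dy^{m-1})^{[1/(m-1)]}$ is monotone and homogeneous of degree one, and it preserves positivity. Lemma 1(d), applied to $\mathcal D(F(y),y,\dots,y)=\|F(y)\|_m^m$, gives $\|F(y)\|_m\le\rho^{1/(m-1)}\|y\|_m$.

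Let $e$ be the all-ones vector, $h=\lceil\log_2n\rceil$ and $\tau=\|F^h(e)\|_\infty^{1/h}$. Then $\tau^{m-1}\le n^{(m-1)/(mh)}\rho\le2\rho$. Define the entrywise minimum $z=\min_{0\le t<h}\tau^{-t}F^t(e)$. Since $\tau^{-h}F^h(e)\le e$,
$$F(z)\le\tau\min_{1\le t\le h}\tau^{-t}F^t(e)\le\tau z .$$
Thus $K=\tau^{(m-1)/q}$ has the required properties. □

In Lemmas 3–5, $\mathcal A$ is symmetric and balanced by $z$. For $1\le k\le m$ define
$$d_I^k=|a_I|^q\,\frac{z_I}{z_{i_k}^m}.\qquad\text{Then}\qquad\sum_{I:\,i_k=i}d_I^k\le1,\qquad\prod_{k=1}^md_I^k=|a_I|^{2(m-1)}. \tag{5}$$
Given vectors $y^1,\dots,y^m$ of norm at most one, put
$$p_I^k=d_I^k(y^k_{i_k})^2,\qquad\pi_I=\prod_k(y^k_{i_k})^2,\qquad t_I=|a_I|\sqrt{\pi_I}.$$
Each of the arrays $p^1,\dots,p^m,\pi$ has sum at most one, and
$$|a_I|^{2(m-1)}\pi_I=\prod_kp_I^k,\qquad t_I^{2(m-1)}=\pi_I^{m-2}\prod_kp_I^k. \tag{6}$$
Hölder's inequality with $2m-2$ factors therefore gives
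$$|\mathcal A(y^1,\dots,y^m)|\le\sum_It_I\le1. \tag{7}$$
For $x\in S$, let $H_x$ be the symmetric matrix defined by $v^\top H_xu=\mathcal A(u,v,x,\dots,x)$. By (7), $\|H_x\|\le1$. Telescoping in (7) also gives
$$|\mathcal Ax^m-\mathcal Ay^m|\le m\|x-y\|\qquad(x,y\in S). \tag{8}$$

The next lemma says that, on vectors dominated by a known $w$, all the matrices $H_x$ take values near one small set.

**Lemma 3.** *Let $w\ge0$, $0<\eta\le1$ and $k_w=\lceil\eta^{-2(m-1)}\|w\|^2\rceil$. There is a subset $\Lambda(w)$ of the unit ball, with at most $(1+2\sqrt{k_w}/\eta)^{k_w}$ elements, that has the following property. Whenever $x\in S$, $0\le u\le w$ and $\|u\|\le1$, some $g\in\Lambda(w)$ satisfies*
$$\|H_xu-g\|\le3\eta .$$
*The set can be listed in $(1+2\sqrt{k_w}/\eta)^{k_w}n^{O(m)}$ operations.*

*Proof.* Put $L=\eta^{-2(m-2)}$. Define $\mathcal C$ by $c_I=a_I$ if $a_I^2\le Lw_{i_1}^2d_I^1$, and $c_I=0$ otherwise. By (5), $\|\mathcal C\|_F^2\le L\|w\|^2$.

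Take $y^1=u$ and any $y^2,\dots,y^m$ of norm at most one. For a discarded entry we have $p_I^1<a_I^2/L$. The first identity in (6) then gives $|a_I|^{2(m-2)}\pi_I\le L^{-1}\prod_{k\ge2}p_I^k$, and so
$$t_I^{2(m-2)}\le L^{-1}\pi_I^{m-3}\prod_{k\ge2}p_I^k .$$
Apart from $L^{-1}$, the right side has $2(m-2)$ factors. Hölder's inequality yields
$$|(\mathcal A-\mathcal C)(u,y^2,\dots,y^m)|\le L^{-1/(2(m-2))}=\eta .$$

Let $G$ be the $n\times n^{m-1}$ matrix of the entries of $\mathcal C$, with rows indexed by $i_2$. We have shown that $H_xu$ is within $\eta$ of $G(u\otimes x\otimes\cdots\otimes x)$.

Let $V$ be spanned by the left singular vectors of $G$ whose singular values exceed $\eta$. Then $\dim V\le\|G\|_F^2/\eta^2\le k_w$. The orthogonal projection of $H_xu$ on $V$ has norm at most one and is within $2\eta$ of $H_xu$.

Let $\Lambda(w)$ consist of the points of the unit ball of $V$ whose coordinates, in an orthonormal basis, are multiples of $\eta/\sqrt{k_w}$. If $V=\{0\}$, take $\Lambda(w)=\{0\}$. Rounding the coordinates of the projection towards zero gives the required $g$. □

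We also need some structure of a maximizer. For $i\in N$, define a vector $w^i$ by
$$w^i_j=\Big(\sum_{I:\,i_1=i,\ i_2=j}d_I^1\Big)^{1/2}.$$
By (5), $\|w^i\|\le1$.

**Lemma 4.** *Let $0<\delta\le1$, and suppose that $M=\lambda_{\max}(\mathcal A)\ge\delta$ is attained at $x\in S$. Write $H=H_x$.*

(a) *$Mx=[Hx]_+$.*

(b) *If $T\subseteq N$, $u=x_T$ and $v=x-u$, then $v^\top Hu\ge\frac12M\|u\|^2\|v\|^2$.*

(c) *Put $K_0=(2/\delta^2)^{(m-1)/2}$. For some $i\in N$, the set $T=\{j:x_j\le K_0w^i_j\}$ satisfies $\|x_T\|\ge\delta^2/2$.*

*Proof.* (a) The first-order conditions give $(Hx)_j=Mx_j$ if $x_j>0$, and $(Hx)_j\le0$ if $x_j=0$.

(b) Put $a=\|u\|^2$, $b=\|v\|^2$, $c=v^\top Hu$ and $f=bu-av$. Then $a+b=1$, $f\perp x$ and $\|f\|^2=ab$. The vector $f$ is supported in the support of $x$. Hence $(x+sf)/\|x+sf\|\in S$ for small $|s|$, and the second-order condition at $s=0$ reads
$$(m-1)f^\top Hf\le M\|f\|^2 .$$
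From $u^\top Hu=Ma-c$ and $v^\top Hv=Mb-c$ we get $f^\top Hf=Mab-c$. Thus $c\ge\frac{m-2}{m-1}Mab\ge\frac12Mab$.

(c) Take $y^1=\dots=y^m=x$ and $\theta=1/(m-1)$. By (6), the Cauchy–Schwarz inequality and Hölder's inequality,
$$\delta^2\le\Big(\sum_It_I\Big)^2\le\sum_I(\pi_I^{m-2}p_I^1)^\theta\cdot\sum_I\prod_{k\ge2}(p_I^k)^\theta\le\sum_ix_i^2\sum_J(d^1_{iJ})^\theta(x_J^2)^{1-\theta}.$$
So the inner sum is at least $\delta^2$ for some $i$. Applying Hölder's inequality in the indices $i_3,\dots,i_m$ gives
$$\delta^2\le\sum_j(w^i_j)^{2\theta}x_j^{2(1-\theta)}.$$
The terms with $j\notin T$ contribute at most $K_0^{-2\theta}=\delta^2/2$. Those with $j\in T$ contribute at most $\|w^i\|^{2\theta}\|x_T\|^{2(1-\theta)}\le\|x_T\|$, because $2(1-\theta)\ge1$. □

**Lemma 5.** *Let $0<\delta\le1$ and $s=\lceil4/\delta^2\rceil$. If $n\ge s^2$, then $\lambda_{\max}(\mathcal A)\ge-\delta$.*

*Proof.* By (5) and Hölder's inequality, $\sum_I|a_I|^q=\sum_I\prod_k(d_I^k)^{1/m}\le n$. Choose a uniformly random $s$-element set $Y\subseteq N$. An off-diagonal $I$ lies in $Y^m$ with probability at most $(s/n)^2$. Hence, for some $Y$, the off-diagonal entries in $Y^m$ satisfy $\sum|a_I|^q\le s^2/n\le1$.

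Let $y=s^{-1/2}e_Y$, where $e$ is the all-ones vector. The off-diagonal part of $\mathcal Ay^m$ has modulus at most $s^{-m/2}s^{m(1-1/q)}=s^{-1/q}\le s^{-1/2}$. By (7), $|a_{i\cdots i}|\le1$, so the diagonal part has modulus at most $s^{1-m/2}\le s^{-1/2}$. Thus $|\mathcal Ay^m|\le2s^{-1/2}\le\delta$. □

These lemmas lead to the main result.

**Theorem 3.** *Fix $m\ge3$. Given a symmetric $\mathcal A\in\mathbb R^{[m,n]}$ and $0<\varepsilon\le1$, a deterministic algorithm computes numbers $L_\varepsilon(\mathcal A)$ and $U_\varepsilon(\mathcal A)$ such that*
$$\lambda_{\min}-\varepsilon\kappa(\mathcal A)\le L_\varepsilon\le\lambda_{\min},\qquad\lambda_{\max}\le U_\varepsilon\le\lambda_{\max}+\varepsilon\kappa(\mathcal A).$$
*It uses $\exp(O(\varepsilon^{-36m}))\,n^{O(m)}$ operations, with constants depending only on $m$. In particular, $\sigma(\mathcal A)\subseteq[L_\varepsilon,U_\varepsilon]$, and $U_\varepsilon$ exceeds the largest Pareto Z-eigenvalue by at most $\varepsilon\kappa(\mathcal A)$.*

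*Proof.* The case $\mathcal A=0$ is trivial, and we may put $L_\varepsilon(\mathcal A)=-U_\varepsilon(-\mathcal A)$. Set $\delta=\varepsilon/4$. By Lemma 2, it suffices to treat a balanced tensor and to find $U$ with
$$M\le U\le M+2\delta,\qquad M=\lambda_{\max}(\mathcal A).$$
Let $x$ be a maximizer and $H=H_x$. We use the inequality
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}\qquad(a,b\ne0). \tag{9}$$

*Case I: $n<\lceil4/\delta^2\rceil^2$.* List the nonzero nonnegative vectors in the unit ball whose coordinates are multiples of $\delta/(2m\sqrt n)$, and normalize them. By (9), one of them is within $\delta/m$ of $x$. By (8), we may take $U$ to be $\delta$ plus the largest value of the form on this list. The list has $\exp(O(\delta^{-5}))$ elements.

*Case II: $n\ge\lceil4/\delta^2\rceil^2$.* Put
$$\alpha=\frac{\delta^2}{4m},\qquad\eta=\frac{\delta^9}{640m^2},\qquad h=\lfloor\eta^{-2}\rfloor .$$
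Build a forest of depth $h$ whose roots are $K_0w^1,\dots,K_0w^n$. The children of a node $w$ are the entrywise maxima
$$w'=\max\{w,\ [g]_+/\eta\},\qquad g\in\Lambda(w).$$
At every node $w$, record the vectors $[g]_+/\|[g]_+\|\in S$ for all $g\in\Lambda(w)$ with $[g]_+\ne0$. Let $M'$ be the maximum of $0$ and the values $\mathcal Ay^m$ at the recorded vectors. Output $U=M'+\delta$.

By Lemma 5, $U\le\max\{0,M\}+\delta\le M+2\delta$. If $M<\delta$, then also $U\ge M$. It remains to prove that $M'\ge M-\delta$ when $M\ge\delta$.

For a node $w$, write $T(w)=\{j:x_j\le w_j\}$. Start at the root supplied by Lemma 4(c). The sets $T(w)$ increase along every branch, so $\|x_{T(w)}\|\ge\delta^2/2$ at all its descendants. At the current node put $u=x_{T(w)}$ and $v=x-u$. Since $0\le u\le w$, Lemma 3 supplies $g\in\Lambda(w)$ with $\|Hu-g\|\le3\eta$.

Suppose first that $\|v\|>\alpha$. By Lemma 4(b),
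$$v^\top g\ge v^\top Hu-3\eta\ge\frac12\,\delta\cdot\frac{\delta^4}4\cdot\alpha^2-3\eta=2\eta .$$
Pass to $w'=\max\{w,[g]_+/\eta\}$. For $j\notin T(w')$ we have $g_j<\eta x_j$, so these indices contribute at most $\eta$ to $v^\top g$. Therefore
$$\eta\le\sum_{j\in T(w')\setminus T(w)}x_jg_j\le\|x_{T(w')\setminus T(w)}\|,$$
and $\|x_{T(w')}\|^2\ge\|x_{T(w)}\|^2+\eta^2$. Since $\|x\|=1$, this cannot happen $h+1$ times in succession.

We thus reach a node of depth at most $h$ at which $\|v\|\le\alpha$. There
$$\|Hx-g\|\le\|v\|+3\eta\le2\alpha .$$
Lemma 4(a) gives $\|Mx-[g]_+\|\le2\alpha<M$, so $[g]_+\ne0$. By (9), the recorded vector $y=[g]_+/\|[g]_+\|$ satisfies $\|x-y\|\le4\alpha/M\le\delta/m$. By (8), $\mathcal Ay^m\ge M-\delta$, as required.

Finally, we count operations. Each step adds at most $\eta^{-2}$ to $\|w\|^2$. Every node therefore satisfies
$$\|w\|^2\le K_0^2+\eta^{-4}\le\eta^{-(m-1)}+\eta^{-4},$$
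and so $k_w=O(\eta^{-3m})$. The number of nodes and recorded vectors is at most
$$n\exp\big(O(\eta^{-3m-2}\log(1/\eta))\big)\le n\exp\big(O(\varepsilon^{-36m})\big).$$
Together with the cost stated in Lemma 3, this gives the claimed bound. □

**Remark 1.** For a nonsymmetric $\mathcal A$, apply Theorem 3 to its symmetrization $\widetilde{\mathcal A}$, which defines the same form. The resulting interval contains $\sigma(\mathcal A)$ and approximates $[\lambda_{\min},\lambda_{\max}]$ within $\varepsilon\kappa(\widetilde{\mathcal A})$. In this case $\lambda_{\max}$ need not be an eigenvalue of $\mathcal A$. Intersecting with $\Gamma(\mathcal A)$ always retains the inclusions of Corollary 1.

**Remark 2.** Theorem 3 also applies on the whole sphere. For symmetric $\mathcal A$, let $\mathcal A'$ be the symmetric tensor of the form $\mathcal A(x-y)^m$ in the $2n$ variables $(x,y)$. Then $\lambda_{\max}(\mathcal A')=\max_{\|x\|\le1}\mathcal Ax^m$. The tensor $|\mathcal A'|^{[q]}$ arises from $|\mathcal A|^{[q]}$ by duplicating each index, so Lemma 1(a),(b) give $\kappa(\mathcal A')=2^{m/2}\kappa(\mathcal A)$. Hence, for fixed $m$, the spectral norm $\max_{\|x\|=1}|\mathcal Ax^m|$ can be found within $\varepsilon\kappa(\mathcal A)$. By (4), this improves the error $\varepsilon\|\mathcal A\|_F$ of [5] for symmetric tensors.

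Next we examine the exponent and the dependence on $\varepsilon$. Write $\kappa_p(\mathcal A)=\rho(|\mathcal A|^{[p]})^{1/p}$. The reduction from the clique problem below is due to Nesterov; see [15].

**Theorem 4.** *Fix $m\ge3$ and $p>q$.*

(a) *There is no constant $C$ independent of $n$ such that $\lambda_{\max}(\mathcal A)\le C\kappa_p(\mathcal A)$ for all nonnegative symmetric $\mathcal A$.*

(b) *Unless P = NP, no algorithm approximates $\lambda_{\max}(\mathcal A)$ within $\varepsilon\kappa(\mathcal A)$, for all rational symmetric $\mathcal A$, in time polynomial in the input length and $1/\varepsilon$.*

(c) *Unless P = NP, no polynomial-time algorithm approximates $\lambda_{\max}(\mathcal A)$ within $\kappa_p(\mathcal A)$ for all rational symmetric $\mathcal A$.*

*Proof.* (a) The all-ones tensor has $\lambda_{\max}=n^{m/2}$ and $\kappa_p=n^{(m-1)/p}$, and $(m-1)/p<m/2$.

(b) Consider a graph with $\nu$ vertices, a nonempty edge set $E$ and clique number $\omega$. Let $\mathcal A$ be the symmetric tensor of the form
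$$t^{m-3}\sum_{\{i,j\}\in E}y_{ij}x_ix_j,$$
with $t$ omitted if $m=3$. Its entries lie in $[0,1]$ and its dimension is $n\le\nu^2+1$.

The Motzkin–Straus theorem [16] states that the maximum of $\sum_Eu_iu_j$ on the standard simplex is $(1-1/\omega)/2$. Maximizing first over $y$ therefore gives
$$\lambda_{\max}(\mathcal A)=c_m\sqrt{1-1/\omega},$$
where $c_m>0$ depends only on $m$. The values for distinct $\omega\le\nu$ differ by at least $c_m/(2\nu^2)$. Since $\kappa(\mathcal A)\le n^{m/2}$, an approximation with $1/\varepsilon$ polynomial in $\nu$ determines $\omega$.

(c) Replace each index of this tensor by $s$ copies, leaving the values of the entries unchanged. The new tensor $\mathcal A'$ has $\lambda_{\max}(\mathcal A')=s^{m/2}\lambda_{\max}(\mathcal A)$. By Lemma 1(c), $\kappa_p(\mathcal A')\le(ns)^{(m-1)/p}$. As $(m-1)/p<m/2$, some $s$ polynomial in $\nu$ makes $s^{-m/2}\kappa_p(\mathcal A')$ smaller than $c_m/(8\nu^2)$. Again $\omega$ is determined. □

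Two examples illustrate the comparison with earlier sets.

**Example 1.** The test tensor in $\mathbb R^{[3,3]}$ used in [2, 4] has nonzero entries
$$a_{111}=a_{131}=a_{133}=a_{232}=a_{311}=a_{323}=1,\quad a_{222}=2,\quad a_{322}=3,\quad a_{112}=a_{211}=-1 .$$
Here $q=4/3$. Lemma 1(c) with $z=(0.8,0.75,1)$ gives $\rho([\mathcal A]_+^{[q]})\le3.86$, and (4) gives $\kappa([\mathcal A]_-)\le1$. Thus
$$\Gamma(\mathcal A)\subseteq[-1,\ 2.76].$$
The intersection of the four sets reported in [2] is $[-\sqrt2,(1+\sqrt{41})/2]\approx[-1.41,3.70]$. All upper bounds listed in [4, Example 1] are at least $4$. One lower bound listed there, $-\sqrt2/2$, is better than $-1$.

**Example 2.** Let $s\ge2$, and let $\mathcal A$ be the direct sum of $s^{m-2}$ all-ones tensors of dimension $s$. Then $\lambda_{\max}=\kappa(\mathcal A)=s^{m/2}$, so the upper endpoint of $\Gamma(\mathcal A)$ is exact. All row sums and the Frobenius norm equal $s^{m-1}$. Substitution shows that $s^{m-1}$ belongs to each of the four sets of [2] and each of the three sets of [4]. These sets therefore overestimate $\lambda_{\max}$ by a factor of at least $s^{(m-2)/2}$. The error scale $\|\mathcal A\|_F$ exceeds $\kappa(\mathcal A)$ by the same factor.

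## 3 Testing strict copositivity of tensors

A tensor $\mathcal A$ is strictly copositive if $\lambda_{\min}(\mathcal A)>0$. The lower endpoints found above give a test for perturbations of a tensor with a known positive lower bound.

**Theorem 5.** *Let $\mathcal A=\mathcal P+\mathcal B$, where $\mathcal B$ is symmetric and $\mathcal Px^m\ge\mu$ for all $x\in S$. Then $\mathcal A$ is strictly copositive if*
$$\mu>\gamma([\mathcal B]_-)\qquad\text{or}\qquad\mu+L_\varepsilon(\mathcal B)>0 .$$
*If $m$ is even and $\mathcal Px^m=\mu(x^\top x)^{m/2}$, then the second condition holds whenever $\lambda_{\min}(\mathcal A)>\varepsilon\kappa(\mathcal B)$.*

*Proof.* We have $\lambda_{\min}(\mathcal A)\ge\mu+\lambda_{\min}(\mathcal B)$. Since $\lambda_{\min}(\mathcal B)\in\sigma_0(\mathcal B)$, Theorem 2 gives the first criterion, and Theorem 3 gives the second. Under the last hypothesis, $\lambda_{\min}(\mathcal A)=\mu+\lambda_{\min}(\mathcal B)$. Hence $\mu+L_\varepsilon(\mathcal B)\ge\lambda_{\min}(\mathcal A)-\varepsilon\kappa(\mathcal B)$. □

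**Example 3.** Let $m=4$, let $\mathcal P$ be the symmetric tensor of $\mu(x^\top x)^2$, and let $-\mathcal B$ be the tensor of Example 2. Then $\mathcal A$ is strictly copositive exactly when $\mu>s^2$, and Theorem 5 certifies this whole range.

The criterion of [2, Theorem 5] is $a_{iiii}/n>R_i^-$ for all $i$. Here $a_{iiii}=\mu-1$, and every row has at least $s^3-3s+2$ entries equal to $-1$. That criterion therefore requires $\mu>1+n(s^3-3s+2)$.

## 4 Conclusion

For arbitrary real tensors of order at least three, the interval $\Gamma(\mathcal A)$ lies in all four inclusion sets of [2], and its upper endpoint can be smaller by an unbounded factor. For symmetric tensors of fixed order, the optimal interval $[\lambda_{\min},\lambda_{\max}]$ can be approximated within $\varepsilon\kappa(\mathcal A)$ in polynomially many operations for each fixed $\varepsilon$. Unless P = NP, the exponent $q=2(m-1)/m$ is the largest for which polynomial-time approximation of this kind is possible.

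The error is additive, and the constants in Theorem 3 are far too large for direct computation. The best dependence on $\varepsilon$ remains open, as does a comparable guarantee for the largest Pareto Z-eigenvalue of a nonsymmetric tensor.
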